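# DISTRIBUTION-FREE ASYMPTOTIC NORMALITY OF THE ERROR IN KERNEL REGRESSION FUNCTION ESTIMATION AND DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

Let $m_n$ be the kernel estimate of $m(x)=E\{Y|X=x\}$, and let $I_n=\int(m_n-m)^2d\mu$, where $\mu$ is the law of $X$. We show that for $|Y|\le1$ the distribution function of the standardized error is within
$$C\log n\big/\big(n\sqrt{\operatorname{Var}I_n}\big)$$
of the normal one. The constant depends only on the kernel. The distribution of $(X,Y)$ and the bandwidth are arbitrary, and the logarithm is necessary. If $h_n\to0$, $nh_n^d\to\infty$, the conditional variance of $Y$ is bounded below and its conditional eighth moment is bounded above, then $I_n$ is asymptotically normal if and only if $\mu$ has infinite support. No other $L_p$ error has this property. The method also gives a normal approximation for the probability of error of the kernel discrimination rule.

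*Key words and phrases.* Kernel estimate, regression function, integrated squared error, Berry–Esseen bound, nonparametric discrimination.

## 1. Introduction and summary

This paper concerns the limit law of the error of the kernel regression estimate when nothing is known about the design or about the smoothness of the regression function. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with a common law on $\mathbb R^d\times\mathbb R$. Write $\mu$ for the law of $X$, and $m(x)$, $\sigma^2(x)$ for the conditional mean and variance of $Y$. The estimate of Nadaraya (1964) and Watson (1964) is
$$m_n(x)=\frac{\sum_iY_i\,k((X_i-x)/h_n)}{\sum_ik((X_i-x)/h_n)},\tag{1}$$
with $0/0=0$. Its errors are
$$I_{np}=\int|m_n-m|^p\,d\mu,\qquad I_n=I_{n2}.\tag{2}$$
Suppose that, for some positive $\beta,r_1,r_2$,
$$\beta\,\mathbf 1\{\|x\|\le r_1\}\le k(x)\le\mathbf 1\{\|x\|\le r_2\},\tag{3}$$
and that
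$$h_n\to0,\qquad nh_n^d\to\infty.\tag{4}$$
Devroye and Wagner (1980) proved that $EI_{np}\to0$ for every distribution with $E|Y|^p<\infty$; see also Stone (1977) and Spiegelman and Sacks (1980). Devroye and Krzyżak (1989) added exponential inequalities for bounded $Y$.

The known limit laws are far less general. Konakov (1977), Hall (1984) and Härdle and Mammen (1993) obtain asymptotic normality of quadratic errors when $X$ has a smooth density and $m$ is smooth. Beirlant and Györfi (1998) study the partitioning estimate. Kankanala and Zinde-Walsh (2022) admit singular designs, under small ball conditions, for a related test statistic. The closest distribution-free theorem that we know is that of Giné, Mason and Zaitsev (2003), on the $L_1$ error of the kernel density estimate.

Let $\Phi$ be the standard normal distribution function, and put
$$\delta(F)=\sup_u\big|P\{F-EF\le u\sqrt{\operatorname{Var}F}\}-\Phi(u)\big|,\qquad \tau_n=n\sqrt{\operatorname{Var}I_n}.$$

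**THEOREM 1.** *Let $k$ satisfy (3). There is a constant $C$, depending only on $k$, such that*
$$\delta(I_n)\le\frac{C\log n}{\tau_n}\tag{5}$$
*for all $n\ge2$, all $h_n>0$ and all distributions with $|Y|\le1$. If also $\sigma^2(X)\ge\sigma_0^2>0$ a.s., then $\log n$ can be replaced by $\log(2+\tau_n)$, with $C$ depending on $k$ and $\sigma_0$.*

**COROLLARY.** *Assume (3) and (4), and let $Y$ be bounded. Suppose that $\sigma^2d\mu$ dominates a nonzero measure $\nu$ that gives mass at most $r^a$ to every ball of radius $r$, for some $a>0$. Then $\delta(I_n)=O(h_n^{a/2}\log n)$. In particular this holds, with $a=d$, whenever $X$ has a density and $Y$ is not a function of $X$.*

**THEOREM 2.** *Assume (3), (4) and*
$$E\{Y^8|X\}\le c_1<\infty,\qquad\sigma^2(X)\ge\sigma_0^2>0\quad\text{a.s.}\tag{6}$$
*Then $\delta(I_n)\to0$ if and only if the support of $\mu$ is infinite.*

Here $\mu$ may be discrete, singular or mixed, $m$ is merely measurable, and the bias may dominate the error. The bandwidth conditions are exactly those of the consistency theorem. Since $I_n\ge0$, the relation $\delta(I_n)\to0$ forces $\operatorname{Var}I_n=o((EI_n)^2)$. It therefore also gives relative stability, $I_n/EI_n\to1$ in probability, a property studied for density estimates by Devroye (1988).

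Two examples at the end of Section 2 show that $\log n$ in (5) cannot be replaced by $o(\log n)$, and that Theorem 2 fails for $I_{np}$ whenever $p\ne2$. We normalize by the exact mean and variance and give no closed form for them. We do not claim that eight moments are needed.

The difficulty is that an arbitrary $\mu$ mixes crowded and nearly empty windows in any proportion, so $\tau_n$ has no fixed order. General normal approximations for local statistics (Chatterjee (1008), Lachièze-Rey, Schulte and Yukich (2019)) are used together with a lower bound on the variance that matches the number of active terms. Lemma 2 below needs no such bound. Results of that strength are known for the number of occupied urns (Englund (1981), Hwang and Janson (2008)). The lemma gives a Berry–Esseen bound of this kind for all bounded local statistics of a sample.

## 2. Development

The main tool is Lemma 2. Lemma 4 brings $I_n$ into the form that it requires, and Lemma 5 bounds $\tau_n$ from below. The letters $C,c$ denote positive constants whose values may change.

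We often use the following elementary fact. If $\|F-F'\|_2\le a$ and $P\{|F-F'|>a\}\le\epsilon$, then the two means, and the two standard deviations, differ by at most $a$. Hence
$$\delta(F)\le\delta(F')+\epsilon+Ca/\sqrt{\operatorname{Var}F}.\tag{7}$$
In particular, a bound $\delta(F')\le Ca/\sqrt{\operatorname{Var}F'}$ carries over to $F$, with a larger $C$ and with $\epsilon$ added.

**LEMMA 1.** *Let $L$ be the centered sum of a function $f$ over the points of a Poisson process with finite intensity $\lambda$. Let $B$ be any random variable, and suppose that $|f|\le a$ and $|B|\le a$. If $H=L+B$ and $v=EH^2$, then, with an absolute constant $C$,*
$$EH^4\le Cv(a^2+v),\qquad E|H|^3\le Cv(a+\sqrt v).$$

**PROOF OF LEMMA 1.** The second bound follows from the first by the Cauchy–Schwarz inequality. Take $a=1$ and put $\kappa^2=EL^2=\int f^2d\lambda$. Then $EL^4\le3\kappa^4+\kappa^2$. If $\kappa\ge2$, then $\sqrt v\ge\kappa/2$ and we are done.

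Otherwise put $G=(|L|-3)_+$. Since $P\{G>0\}<1/2$, we have $EG^4\le2\operatorname{Var}G^2$. Adding a point $z$ changes $G^2$ by at most
$$|f(z)|(2G+1)\mathbf 1\{|L|>2\}\le3|f(z)||H|.$$
The Poincaré inequality bounds the variance of a square integrable Poisson functional by the $\lambda$-integral of the mean square of this change (Last and Penrose (2018), Theorem 18.7). Thus $EG^4\le72v$. Finally, $|H|\le G+4$ gives $H^4\le64H^2+16G^4$. ∎

Now let $Z_1,\dots,Z_n$ be independent and identically distributed in a measurable space that is partitioned into finitely many *cells*. Consider finitely many *patches*. Each patch is a union of at most $\gamma$ cells, and each cell lies in at most $\gamma$ patches. Let $R_j$ be a function of the unordered collection of observations that fall in the $j$th patch.

**LEMMA 2.** *If $|g|\le1$ and $|R_j|\le1$ for all $j$, then $F=\sum_ig(Z_i)+\sum_jR_j$ satisfies*
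$$\delta(F)\le C/\sqrt{\operatorname{Var}F},$$
*where $C$ depends only on $\gamma$.*

The proof borrows three devices: conditioning a Poisson sample by Fourier inversion (Bartlett (1938), Holst (1979)), a differential inequality for the characteristic function (Tikhomirov (1980)), and regrouping dependent terms into martingale differences (as in Janson (2021)). To make them work uniformly, we first isolate one dominant cell.

**PROOF OF LEMMA 2.** *Step 1: preparation.* Let $\lambda$ be $n$ times the law of $Z_1$, and write $\lambda_T=\lambda(T)$. For a union $T$ of cells, let $T^+$ be the union of $T$ and all patches that meet it. For a cell $Q$ put
$$p_Q=p_Q(t,s)=\int_Q(tg+s)^2d\lambda.$$
These nonnegative quadratic forms span a space of dimension at most three. Choose from among them a basis with the largest absolute determinant. By Cramer's rule, every $p_Q$ is at most the sum of the basis forms.

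Merge the cells of this basis, and all cells of probability above $\frac13(\gamma^2+1)^{-3}$, into one cell $Q_0$. Delete the patches that meet $Q_0$, together with their terms $R_j$. This moves $F$ by at most $C$. By (7) we may therefore assume that
$$Q_0\text{ meets no patch},\qquad p_Q\le p_{Q_0}\ \text{ for all }Q,\qquad\lambda(Q^{+++})\le n/3\ \text{ for }Q\ne Q_0.\tag{8}$$
Call a random variable *local* if it is constant or is determined by the points in $Q^{+++}$ for some $Q\ne Q_0$.

Replace the sample by a Poisson process of intensity $\lambda$, and let $N$ be its number of points. Put $R_j=0$ if its patch holds more than $n$ points. Conditioning on $N=n$ restores the original $F$. The cells are now independent. Let $E_T$ denote integration over the configuration in $T$, the other cells being fixed. Then
$$H_Q:=F-E_QF=L_Q+B_Q,$$
where $L_Q$ is the centered sum of $g$ over $Q$. The variable $B_Q$ depends only on $Q^+$, with $|B_Q|\le2\gamma$, $E_QB_Q=0$ and $B_{Q_0}=0$. Comparing $B_Q$ with its value when $Q$ is empty gives $E_QB_Q^2\le C\lambda_Q$.

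If $G$ is a sum of terms that involve at most $\gamma$ cells each, then Hoeffding's orthogonal decomposition (see Efron and Stein (1981)) gives
$$\operatorname{Var}G\le\sum_QE(G-E_QG)^2\le\gamma\operatorname{Var}G.\tag{9}$$
Hence $\operatorname{Var}F\le Cn$ and $|\operatorname{Cov}(F,N)|\le Cn$. Subtract $\operatorname{Cov}(F,N)/n$ from $g$. This only shifts $F$ on $\{N=n\}$, preserves (8), and leaves $|g|\le C$. With $W=F-EF$, $\tau_0^2=EW^2$ and $w_Q=EH_Q^2$, we now have
$$EWN=0,\qquad\sum_Qw_Q\le\gamma\tau_0^2\le Cn.\tag{10}$$

*Step 2: decay of characteristic functions.* Let $|s|\le\pi$ and $|t|\le t_0$, where $t_0$ is a small constant. Put
$$V=tW+s(N-n),\qquad\psi=Ee^{iV},\qquad\rho^2=EV^2=t^2\tau_0^2+s^2n.$$
We claim that every local variable $\Xi$ satisfies
$$|E\,\Xi e^{iV}|\le\eta\,E|\Xi|,\qquad\text{where }\eta=Ce^{-c\rho}.\tag{11}$$

Write $U_T=V-E_TV$. For a single cell, $U_Q=\ell_Q+tB_Q$, where $\ell_Q$ is the centered sum of $tg+s$ over $Q$. Since $|tg+s|\le4$,
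$$|Ee^{i\ell_Q}|=\exp\Big(-\int_Q(1-\cos(tg+s))\,d\lambda\Big)\le e^{-cp_Q}.$$
Let $v_Q=E_QU_Q^2$, so that $v_Q\le C\lambda_Q$. We first show that
$$|E_Qe^{iU_Q}|\le1-c\min(1,v_Q).\tag{12}$$

Fix a small constant $s_0$, and take $t_0$ much smaller than $s_0^2$. If $|s|\le s_0$ and $v_Q\le s_0^2$, then Lemma 1 gives $E_Q|U_Q|^3\le v_Q$, and Taylor's formula bounds the left side of (12) by $1-v_Q/3$.

If $|s|>s_0$, then $p_Q\ge s_0^2\lambda_Q/4$. If $v_Q>s_0^2$, then $p_Q\ge s_0^2/4$. In both cases we compare $B_Q$ with its value when $Q$ is empty and obtain
$$|E_Qe^{iU_Q}|\le e^{-cp_Q}+C|t|\min(1,\lambda_Q)\le1-c'\min(1,\lambda_Q).$$
This proves (12).

Put $p=p_{Q_0}$. By (8), $v_Q\le2p+1$ for every $Q$, so (12) yields
$$E|E_Qe^{iU_Q}|\le\exp\big(-c\,EU_Q^2/(2p+1)\big).$$
Let $T$ be the set of the form $Q^{+++}$ that determines $\Xi$, with $T$ empty if $\Xi$ is constant. Discard $Q_0$ and the at most $C$ cells of $T^+$. Color the remaining cells with $C$ colors so that cells of one color have disjoint sets $Q^+$. By (9), some color class $\mathcal C$ has
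$$\sum_{Q\in\mathcal C}\frac{EU_Q^2}{2p+1}\ge\frac{c\rho^2}{2p+1}-C.$$
Given all cells other than $Q_0$ and those of $\mathcal C$, the variable $V$ is a constant plus the independent terms $\ell_{Q_0}$ and $U_Q$, $Q\in\mathcal C$. Moreover, $\Xi$ and the variables $|E_Qe^{iU_Q}|$, $Q\in\mathcal C$, are independent. Therefore
$$|E\,\Xi e^{iV}|\le C\,E|\Xi|\exp\big(-cp-c\rho^2/(2p+1)\big).$$
Since $p+\rho^2/(2p+1)\ge\rho-\frac12$, this gives (11). In particular $|\psi|\le\eta$.

When $t=0$, we have $|\psi|=e^{-n(1-\cos s)}$, and the last part of (8) shows that (11) also holds with $\eta=|\psi|^{2/3}$. Step 3 is valid for either choice of $\eta$.

*Step 3: an approximate differential equation.* If $\Xi$ is centered and determined by $T$, then it is independent of $V-U_T$, and so
$$E\,\Xi e^{iV}=E\,\Xi(1-e^{-iU_T})e^{iV}.$$
The variable $U_T$ is determined by $T^+$, and by $T$ if $t=0$. In all uses below the products that arise are local. Thus (11) gives, for any $\Xi$ determined by $T$,
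$$|E\,\Xi e^{iV}-\psi E\Xi|\le\eta\,E|(\Xi-E\Xi)U_T|.\tag{13}$$

For centered $\Xi$ determined by $T=Q^+$, replace $1-e^{-iU_T}$ by $iU_T$, at a cost of at most $\eta E|\Xi|U_T^2/2$. Then apply (13) to $\Xi U_T$. We have $E\,\Xi U_T=E\,\Xi V$, and telescoping gives $\|U_T\|_q\le\sum_{Q'\subset T}\|U_{Q'}\|_q$ for every $T$. Hence
$$|E\,\Xi e^{iV}-i\psi E\,\Xi V|\le C\eta\,\|\Xi\|_3\sum_{Q'\subset Q^{++}}\|U_{Q'}\|_3^2.\tag{14}$$

Order the cells, and let $G_Q$ be the conditional expectation of $H_Q$ given $Q$ and the cells before it. Then $W=\sum G_Q$, the variable $G_Q$ is centered and determined by $Q^+$, and $|G_Q-L_Q|\le2\gamma$.

Let $\kappa_Q^2=EL_Q^2$. Call $Q$ *large* if $Q=Q_0$ or $\kappa_Q>4\gamma$. For large cells $\kappa_Q^2\le4w_Q$. Put $\Xi_Q=G_Q-L_Q$ for large cells and $\Xi_Q=G_Q$ for the others. Then $\Xi_{Q_0}=0$, and Lemma 1 gives
$$W=\sum_Q\Xi_Q+\sum_{Q\text{ large}}L_Q,\qquad E|\Xi_Q|^q\le C\min(1,w_Q)\quad(q=2,3,4).\tag{15}$$

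Lemma 1, applied to $H_{Q'}$ and to the centered count of $Q'$, also gives
$$\|U_{Q'}\|_3^2\le Ct^2(w_{Q'}^{2/3}+w_{Q'})+Cs^2(\lambda_{Q'}^{2/3}+\lambda_{Q'}).$$
By Young's inequality,
$$\|\Xi_Q\|_3\|U_{Q'}\|_3^2\le Ct^2(w_Q+w_{Q'})+Cs^2(w_Q+\lambda_{Q'}).$$
In view of (10), the errors (14) for all the $\Xi_Q$ add up to at most $C\eta\rho^2$.

Next let $Q$ be large, and put $\zeta=\int_Qg\,(e^{i(tg+s)}-1)\,d\lambda$. Then
$$|\zeta|\le\kappa_Q\sqrt{p_Q},\qquad|\zeta-iEL_Q\ell_Q|\le Cp_Q.$$
The sums of $t^2\kappa_Q^2$ and of $p_Q$ over the large cells are at most $C\rho^2$. Differentiating the Poisson characteristic functional gives $E(L_Q-\zeta)e^{i\ell_Q}=0$. Since $V-tB_Q=\ell_Q+E_QV$, it follows that
$$EL_Qe^{iV}=\zeta\psi+E\,\Xi e^{iV},\qquad\Xi=(L_Q-\zeta)(1-e^{-itB_Q}).$$
For $Q_0$ we have $\Xi=0$. For the other large cells $\kappa_Q\ge1$, so
$$\|\Xi\|_2\le C(1+\rho)|t|\kappa_Q,\qquad|E\Xi-itEL_QB_Q|\le C(1+\rho)t^2\kappa_Q^2.$$
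Now $EL_QV=EL_Q\ell_Q+tEL_QB_Q$, and (13) gives
$$|EL_Qe^{iV}-i\psi EL_QV|\le C\eta(1+\rho)\big(p_Q+t^2\kappa_Q^2+\|U_{Q^+}\|_2^2\big).$$
Sum over the large cells, using (9), and add the terms $\Xi_Q$. Since $EWV=t\tau_0^2$, we obtain
$$|EWe^{iV}-it\tau_0^2\psi|\le C\eta(1+\rho)^3.\tag{16}$$

*Step 4: conditioning on $N=n$.* For integrable $G$,
$$E\{G|N=n\}=\frac1{2\pi P\{N=n\}}\int_{-\pi}^{\pi}EGe^{is(N-n)}\,ds,\qquad P\{N=n\}\ge\frac c{\sqrt n}.\tag{17}$$
Let $\varphi(t)=E\{e^{itW}|N=n\}$. Integrating (16) over $s$ gives
$$|\varphi'(t)+t\tau_0^2\varphi(t)|\le Ce^{-c\tau_0|t|},\qquad|t|\le t_0.$$
At $t=0$ this says that $|E\{W|N=n\}|\le C$. It also gives
$$|\varphi(t)-e^{-\tau_0^2t^2/2}|\le C\int_0^{|t|}e^{-\tau_0^2(t^2-u^2)/2-c\tau_0u}\,du\le C|t|e^{-c\tau_0|t|}.$$
By Esseen's smoothing inequality,
$$\sup_u|P\{W\le u\tau_0|N=n\}-\Phi(u)|\le C\int_{-t_0}^{t_0}e^{-c\tau_0|t|}dt+\frac C{t_0\tau_0}\le\frac{C'}{\tau_0}.$$
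It remains to show that the conditional standard deviation of $W$ is within $C$ of $\tau_0$.

*Step 5: the variance.* Take $t=0$, $\eta=|\psi|^{2/3}$ and $\chi=|\psi|^{-1/3}$. The functional $\tilde EG=\psi^{-1}EGe^{iV}$ factorizes over disjoint sets of cells. By (16) and (13),
$$|\tilde EW|\le C\chi(1+\rho)^3,\qquad|\tilde E\Xi-E\Xi|\le\chi\|\Xi\|_2|s|\sqrt{\lambda_T},$$
the second for $\Xi$ determined by $T=Q^{+++}$, $Q\ne Q_0$.

Expand $\tilde EW^2-(\tilde EW)^2-\tau_0^2$ as a sum over pairs $A,A'$ of the summands in (15). A pair determined by disjoint sets contributes zero. The pair $L_Q,L_Q$ contributes $(e^{is}-1)\kappa_Q^2$, and these contributions total at most $C|s|\tau_0^2\le C\rho\tau_0$.

In any other pair one member is some $\Xi_Q$, and the other is $\Xi_{Q'}$ or $L_{Q'}$ with $Q'\subset Q^{++}$. By (15) and Lemma 1,
$$\|AA'\|_2\le C\sqrt{w_Q+w_{Q'}},\qquad\|A\|_2\|A'\|_2\le C\tau_0.$$
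With $T=Q^{+++}$, such a pair contributes at most
$$C\chi|s|\sqrt{(w_Q+w_{Q'})\lambda_T}+C\chi^2\tau_0s^2\lambda_T.$$
By the Cauchy–Schwarz inequality, these add up to at most $C\chi^2\tau_0(\rho+\rho^2)$. Altogether,
$$|E(W^2-\tau_0^2)e^{iV}|\le C(1+\tau_0)(1+\rho)^6|\psi|^{1/3}.$$
Since $|\psi|\le e^{-c\rho^2}$, formula (17) gives $|E\{W^2|N=n\}-\tau_0^2|\le C(1+\tau_0)$. The conditional mean is bounded, so the conditional standard deviation is within $C$ of $\tau_0$. ∎

**LEMMA 3.** *For square integrable $R_j$, bounded or not, $\operatorname{Var}\sum_jR_j\le C\sum_j\operatorname{Var}R_j$, where $C$ depends only on $\gamma$.*

**PROOF OF LEMMA 3.** Let $\pi_j$ be the probability of the $j$th patch, so that $\sum\pi_j\le\gamma$. At most $2\gamma$ patches have $\pi_j>1/2$, and the triangle inequality lets us set them aside. Each patch meets at most $\gamma^2$ others, so overlapping pairs contribute at most $C\sum\operatorname{Var}R_j$.

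Suppose that patches $j$ and $l$ are disjoint. If $f$ vanishes off patch $j$, then $(Ef(Z_1))^2\le2\pi_j\operatorname{Var}f(Z_1)$. Hence $f(Z_1)$ has correlation at most $2\sqrt{\pi_j\pi_l}$, in absolute value, with any function of $Z_1$ that vanishes off patch $l$. For independent pairs of variables, the maximal correlation between the two vectors of components is the largest of the individual maximal correlations (Witsenhausen (1975)). The same bound therefore holds for $R_j$ and $R_l$. Disjoint pairs thus contribute at most
$$2\Big(\sum_j\sqrt{\pi_j\operatorname{Var}R_j}\Big)^2\le2\gamma\sum_j\operatorname{Var}R_j.\qquad∎$$

Lemmas 2 and 3 extend to countably many cells and patches when $\sum R_j$ converges in mean square. One applies them to the partial sums, merging the unused cells, and passes to the limit.

We return to (1) and write $h=h_n$. Partition $\mathbb R^d$ into congruent cubes $Q$ of diameter $r_1h$, and let $Q^*$ be the union of the cubes within distance $r_2h$ of $Q$. The cells are the sets $Q\times\mathbb R$ and the patches are the sets $Q^*\times\mathbb R$, so $\gamma$ depends only on $k$. Cubes with $\mu(Q)=0$ are ignored. Define
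$$\Lambda(x)=1+n\int k\Big(\frac{z-x}h\Big)\mu(dz),\qquad\theta_Q=\beta n\int_Q\frac{d\mu}\Lambda,\qquad D=\sum_Q\theta_Q^4.$$
On $Q$ we have $1+\beta n\mu(Q)\le\Lambda\le1+n\mu(Q^*)$. Therefore
$$\frac{\beta n\mu(Q)}{1+n\mu(Q^*)}\le\theta_Q\le\min(1,n\mu(Q)),\qquad D\le n.\tag{18}$$

**LEMMA 4.** *Suppose that $E\{Y^8|X\}\le c_1$, and put $\varepsilon_i=Y_i-m(X_i)$. Then*
$$nI_n=\text{constant}+\sum_i\big[\alpha(X_i)\varepsilon_i+g_0(X_i)\big]+\sum_QR_Q,\tag{19}$$
*where $R_Q$ depends only on the observations with $X_i\in Q^*$, and*
$$|\alpha(z)|+|g_0(z)|\le C\sum_{Q:\,z\in Q^*}\theta_Q\le C\gamma,\qquad\|R_Q\|_4\le C\theta_Q.$$
*If $|Y|\le1$, then $\|R_Q\|_q\le Cq\theta_Q$ for all $q\ge1$. The constants depend only on $k$ and $c_1$.*

**PROOF OF LEMMA 4.** Fix $x$, and put
$$K_i=k\Big(\frac{X_i-x}h\Big),\quad K=\sum_iK_i,\quad\bar m(x)=\frac{EK_1Y_1}{EK_1},\quad b=\bar m-m,\quad e=m_n-\bar m.$$
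Then $Ke=\sum_iK_i(Y_i-\bar m)$, also when $K=0$, and
$$(m_n-m)^2=b^2+\frac{2bKe}\Lambda+r,\qquad r=e^2+2be\,\frac{\Lambda-K}\Lambda.$$
Integration gives (19) with $R_Q=n\int_Qr\,d\mu$ and
$$\alpha(z)=2n\int\frac{b(x)}{\Lambda(x)}\,k\Big(\frac{z-x}h\Big)\mu(dx).$$
The function $g_0$ is the same integral with the extra factor $m(z)-\bar m(x)$. Since $m$ and $\bar m$ are bounded, the bound on $\alpha$ and $g_0$ follows. This is the covering argument of Lemma 1 of Devroye and Wagner (1980).

Let $|Y|\le1$, and put $\xi=1+|Ke|+|K-EK|$. The sums $Ke$ and $K-EK$ have independent centered terms bounded by 2, and their variances are at most $4\Lambda$. Bernstein's inequality gives
$$P\{\min(\xi,\xi^2/\Lambda)>u\}\le C\exp(-cu).$$
We have $|e|\le2$, and $\Lambda|e|\le|Ke|+2|\Lambda-K|\le2\xi$. So both $\Lambda e^2$ and $\Lambda|r|$ are at most $12\min(\xi,\xi^2/\Lambda)$, and
$$P\{\Lambda e^2>u\}\le C\exp(-cu),\qquad\|r\|_q\le Cq/\Lambda.\tag{20}$$
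Minkowski's inequality now gives $\|R_Q\|_q\le Cq\theta_Q$.

In general, write $e=e_0+\sum_i(K_i/K)\varepsilon_i$, where $e_0$ is formed from the bounded responses $m(X_i)$. By (20), $\|e_0\|_8\le C\Lambda^{-1/2}$. We have $\sum(K_i/K)^2\le\min(1,1/K)$ and $P\{K<\Lambda/4\}\le C\exp(-c\Lambda)$. The Marcinkiewicz–Zygmund inequality, applied given the $X_i$, bounds the eighth moment of the second term by $CE\min(1,1/K)^4\le C\Lambda^{-4}$. Also $\|\Lambda-K\|_8\le C\Lambda^{1/2}$. Hence $\|r\|_4\le C/\Lambda$, and $\|R_Q\|_4\le C\theta_Q$. ∎

**LEMMA 5.** *Let $n\ge2$ and $E\{Y^8|X\}\le c_1$, and let $\sigma_Q^2$ be the $\mu$-average of $\sigma^2$ over $Q$. Then*
$$\tau_n^2\ge\tfrac1{16}\sum_Q\theta_Q^4\sigma_Q^4.$$

**PROOF OF LEMMA 5.** Given the $X_i$, the variable $nI_n$ is a quadratic polynomial in the independent centered $\varepsilon_i$. Its off-diagonal part is $\sum_{i\ne j}A_{ij}\varepsilon_i\varepsilon_j$, where $A_{ij}=n\int K_iK_jK^{-2}d\mu$. This part is uncorrelated with the rest. Thus
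$$\tau_n^2\ge2n(n-1)\,E\{A_{12}^2\,\sigma^2(X_1)\sigma^2(X_2)\}.$$
If $X_1,X_2\in Q$, then $A_{12}\ge\beta^2n\int_QK^{-2}d\mu$. Also $E\{K|X_1,X_2\}\le2\Lambda$. The inequalities of Jensen and Cauchy–Schwarz give, on this event,
$$E\{A_{12}^2|X_1,X_2\}\ge\Big(\frac{\beta^2n}4\int_Q\frac{d\mu}{\Lambda^2}\Big)^2\ge\Big(\frac{\theta_Q^2}{4n\mu(Q)}\Big)^2.$$
Multiply by $\sigma^2(X_1)\sigma^2(X_2)$, integrate over $Q\times Q$, and sum over $Q$. ∎

**PROOF OF THEOREM 1.** Choose $C_1$ so that $\|R_Q\|_q\le C_1q\theta_Q$ for all $q$, and so that the terms of the first sum in (19) are bounded by $C_1$. Put
$$q=8+2\log(2+D+\tau_n),\qquad M=3C_1q,\qquad R_Q''=R_Q\mathbf 1\{|R_Q|>M\}.$$
Since $\theta_Q\le1$ and $q\ge8$, Markov's inequality gives
$$\sum_QP\{R_Q''\ne0\}\le3^{-q}D\le1/\tau_n,\qquad\sum_Q\|R_Q''\|_2\le3^{-q/2}DM\le M.$$
Apply Lemma 2 to $(nI_n-\sum R_Q'')/M$, and then use (7). The result is
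$$\delta(I_n)\le C\log(2+D+\tau_n)/\tau_n.$$
As $D\le n$ and $\tau_n\le4n$, this proves (5). If $\sigma^2(X)\ge\sigma_0^2$, then Lemma 5 gives $D\le16\tau_n^2/\sigma_0^4$, and the second assertion follows. ∎

**PROOF OF THE COROLLARY.** We may assume that $|Y|\le1$, so that $\nu\le\mu$, and that $\nu$ has bounded support. Fix a large $J$, and discard three kinds of cubes:

- those with $\mu(Q^*)>J\mu(Q)$, whose total $\nu$-mass is at most $\gamma/J$;
- those with $\sigma_Q^2<1/J$, whose total $\nu$-mass is at most $1/J$;
- those with $n\mu(Q)<1$, whose total $\nu$-mass is $O(1/(nh^d))$.

For large $J$ and $n$, the remaining cubes carry half of $\nu$. There are therefore at least $ch^{-a}$ of them, and each has $\theta_Q\ge\beta/(1+J)$ by (18). Lemma 5 gives $\tau_n^2\ge ch^{-a}$, and (5) applies. If $X$ has density $f$, take for $d\nu$ a small multiple of $\min(1,\sigma^2f)\,dx$. ∎

**PROOF OF THEOREM 2.** If the support is a finite set $\{x_j\}$, then for small $h$ the value $m_n(x_j)$ is the mean of the responses observed at $x_j$. So $nI_n$ converges in law to $\sum_j\sigma^2(x_j)\xi_j^2$, with independent standard normal $\xi_j$. By the convergence of types theorem, no normalization gives a normal limit.

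Now let the support be infinite. We first show that $D\to\infty$. Let $O$ be an open ball with $\mu(O)>0$. The cubes with $Q^*\subset O$ have total mass tending to $\mu(O)$. Among them, those with $\mu(Q^*)>2\gamma\mu(Q)$ have mass at most $\mu(O)/2$, and those with $n\mu(Q)<1$ have mass tending to zero, by (4). Thus for large $n$ the ball contains a cube with $\theta_Q\ge\beta/(1+2\gamma)$. There are arbitrarily many disjoint balls of positive mass, so $D\to\infty$. By Lemma 5, $\tau_n^2\ge cD\to\infty$.

To truncate the linear part of (19), we need the bound
$$n\int\alpha^8d\mu\le C\tau_n^2.\tag{21}$$
Put $S_Q=\sum_{X_i\in Q}\alpha(X_i)\varepsilon_i$. These variables are uncorrelated, with variances $a_Q^2=n\int_Q\alpha^2\sigma^2d\mu$. Conditioning on the $X_i$ shows that $S_Q$ is uncorrelated with $R_{Q'}$ unless $Q\subset Q'^*$. Lemma 4 therefore gives
$$\operatorname{Cov}(nI_n,S_Q)\ge a_Q^2-C_2a_Q.$$
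Let $\Sigma$ be the sum of $a_Q^2$ over the cubes with $a_Q>2C_2$. Summing over these cubes gives $\Sigma/2\le\tau_n\sqrt\Sigma$, so $\Sigma\le4\tau_n^2$. Since $\alpha$ is bounded and $\sigma^2\ge\sigma_0^2$, they contribute at most $C\tau_n^2$ to (21). Any other cube contributes at most
$$C\sup_Q\alpha^6\le C\sum_{Q':\,Q\subset Q'^*}\theta_{Q'}^4.$$
These contributions total at most $CD\le C\tau_n^2$, and (21) is proved.

Let $M=\sqrt{\tau_n}$. Remove from (19) the terms $\alpha(X_i)\varepsilon_i$ and $R_Q$ whose absolute values exceed $M$. By (6) and (21), the removed linear terms have total variance at most $C\tau_n^2/M^6$. By Lemmas 3 and 4, the sum of the removed $R_Q$ has variance at most $C\sum_QER_Q^4/M^2\le CD/M^2$. Both are $o(\tau_n^2)$.

What remains has standard deviation $\tau_n(1+o(1))$, and by Lemma 2 its distance $\delta$ from normality is $O(M/\tau_n)\to0$. Slutsky's theorem completes the proof. ∎

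**EXAMPLE 1** (*the logarithm is necessary*). Let $Y=1$, and let $X$ be uniform on $J$ points that are more than $r_2h$ apart. Take $n=\lfloor J\log J\rfloor$. Then $JI_n$ is the number of points that the sample misses. By the classical occupancy theorem it converges in law to a Poisson variable of mean 1, and its variance tends to 1. Thus $\tau_n\sim\log n$, while $\delta(I_n)$ stays away from zero.

**EXAMPLE 2** (*only $p=2$ is possible*). Let $X$ take the values $j=0,1,\dots$ on a coordinate axis, with the Poisson probabilities $\mu_j=e^{-1}/j!$. Let $Y$ be an independent fair sign. Theorem 2 applies to $I_{n2}$. For small $h$, the value $m_n(j)$ is the mean of the signs observed at $j$, and (20) gives $E|m_n(j)|^p\le C(1+n\mu_j)^{-p/2}$.

If $1\le p<2$, this bound and the multivariate central limit theorem show that $n^{p/2}I_{np}$ converges in law to $\sum_j\mu_j^{1-p/2}|\xi_j|^p$.

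If $p>2$, take $n=\lfloor1/\mu_j\rfloor$ and let $j\to\infty$. The atoms other than $j$ contribute to $nEI_{np}$ at most
$$C\sum_{l<j}(j!/l!)^{1-p/2}+\sum_{l>j}j!/l!\to0.$$
So $nI_{np}$ converges in law to the $p$th absolute power of the mean of a Poisson number of signs.

In both cases the limit is nonnegative and nondegenerate. Hence no normalization makes $I_{np}$ asymptotically normal.

## 3. Asymptotic normality in discrimination

Let $Y$ take the values 0 and 1, so that $m$ is the posterior probability of class 1. The kernel rule decides $\hat Y_n(x)=\mathbf 1\{m_n(x)>1/2\}$. Let $L_n$ be its conditional probability of error given the data, and let $L^*$ be the Bayes probability of error.

The quadratic score of the estimated posterior is $E\sigma^2(X)+I_n$, and $\sigma^2=m(1-m)$ vanishes almost everywhere only when $L^*=0$. By the Corollary, this score is asymptotically normal whenever $X$ has a density, $L^*>0$, (4) holds and $h_n^d\log^2n\to0$.

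For $L_n$ there is no counterpart of Theorem 2, because $L_n$ is constant when $m\equiv1/2$. There is, however, a counterpart of Theorem 1. We start from
$$L_n-L^*=\int|2m-1|\;\mathbf 1\big\{\hat Y_n\ne\mathbf 1\{m>1/2\}\big\}\,d\mu.\tag{22}$$
The vote is in doubt only on the set
$$G=\{x:\Lambda(x)(\bar m(x)-1/2)^2\le C_0\log n\}.$$
Indeed, by (20) we can choose $C_0$, depending only on $k$, so that for $x\notin G$ and $n\ge2$ the decision differs from $\mathbf 1\{\bar m(x)>1/2\}$ with probability at most $n^{-9}$. The largest loss at stake in a single cube is
$$\omega_n=\sup_Q\int_{G\cap Q}|2m-1|\,d\mu.$$

Let $L_n'$ be the probability of error of the rule that follows $\hat Y_n$ on $G$ and $\mathbf 1\{\bar m>1/2\}$ elsewhere. Then $E|L_n-L_n'|\le n^{-9}$. Consequently $\|L_n-L_n'\|_2\le n^{-3}$ and $P\{|L_n-L_n'|>n^{-3}\}\le n^{-6}$. By the analogue of (22), $L_n'$ is a constant plus one term for each cube $Q$. That term is bounded by $\omega_n$ and depends only on the observations in $Q^*$. Lemma 2 and (7) now give the following result.

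**THEOREM 3.** *Let $k$ satisfy (3). For all $n\ge2$, all $h_n>0$ and all distributions on $\mathbb R^d\times\{0,1\}$,*
$$\delta(L_n)\le\frac{C(\omega_n+n^{-3})}{\sqrt{\operatorname{Var}L_n}},$$
*where $C$ depends only on $k$.*

Thus the probability of error is nearly normal as soon as its standard deviation is large compared with $n^{-3}$ and with the loss at stake in any one window. This requires no density and no regularity of the Bayes boundary.
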